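# On the Limits of Data Curation for Privacy in Discrete Denoising Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete diffusion models (DDMs) protect some training records far better than others, which suggests removing the most exposed records before training. Removal can in turn expose the records that remain, a phenomenon known as the Onion Effect. We determine its worst-case cost under per-instance differential privacy (pDP). Suppose that $s$ records have mean leakage $\lambda/s$ per generated sample, where $1/s\le\lambda\le1$. Removing a small constant fraction of them brings the maximum leakage down to $O(\lambda^{1/2}/s)$. Down-weighting the same fraction brings it down to $O(\lambda^{1/\sqrt2}/s)$. Both exponents are optimal: we construct datasets on which no subset beats $1/2$, and datasets on which no choice of weights beats $1/\sqrt2$. Under masking noise in place of uniform noise, the loss is at most logarithmic.

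## 1 Introduction

Synthetic categorical data is often released in place of sensitive records, and DDMs (Hoogeboom et al., 2021; Austin et al., 2021) are a common way to generate it. Wei et al. (2024) studied the privacy these models provide without any added mechanism. Their pDP bound assigns a leakage to each training record. The leakage ranges from order $1/s^2$ per sample for release at a very noisy step to order $1/s$ for release at the last step.

Their main application is data curation. A curator scores the records, removes the most sensitive ones, and scores the rest again. In their experiments, both mean and maximum leakage fall at first and then stop improving. They discuss the Onion Effect of Carlini et al. (2022), in which a removed record had been hiding others, but give no guarantee for the procedure.

We ask how far this procedure, or any better one, can go. If the scores never changed, Markov's inequality would bring the maximum leakage within a constant factor of the original mean $\lambda/s$, after removing a small constant fraction of the records. We show that this target is out of reach by a polynomial factor, and we find the exact exponents.

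| Noise | Curation | Achievable maximum leakage | Exponent |
|---|---|---|---|
| Uniform | Removal | $O(\lambda^{1/2}/s)$ | optimal |
| Uniform | Reweighting | $O(\lambda^{1/\sqrt2}/s)$ | optimal |
| Masking | Removal | $O(\lambda\log(e/\lambda)/s)$ | no polynomial loss |

The upper bounds come from greedy algorithms and hold for every dataset and every forward kernel. The lower bounds hold even if the curator may discard almost everything or, when reweighting, increase weights without limit. They use a fixed alphabet, a fixed noise level and dimension $O(\log s)$. They apply to perfectly trained DDMs with the usual coordinate-wise sampler.

### 1.1 More Related Work

**(a) The Onion Effect.** Long et al. (2017) observed that removing high-risk records need not keep lowering the largest risk. Carlini et al. (2022) named the effect and studied it for classifiers. Wahdany et al. (2026) and Modi et al. (2026) test for it in curation pipelines and in filtered DP-SGD. These studies of the effect are empirical. Asiaee et al. (2026) down-weight risky records inside a Gaussian mechanism, where privacy comes from added noise.

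**(b) Privacy of generative sampling.** Lin et al. (2021) treat GANs. Cheng et al. (2026) and Do and Alabi (2026) analyze empirical denoisers released through Gaussian mechanisms. These works bound the leakage of a given mechanism. We know of no earlier matching bounds on what curation can achieve for a generative model.

**(c) Outlier removal and reweighting.** The closest mathematical work concerns leverage scores. Dunagan and Vempala (2004) analyze iterated outlier removal. Cohen et al. (2015) show that reweighting at most $d/\alpha$ rows of a matrix with $d$ columns makes all leverage scores at most $\alpha$. This corresponds to exponent $1$ in our table. Our reweighting procedure is a version of their "whack-a-mole" algorithm. Their analysis uses the fact that leverage scores always sum to at most $d$, whereas our total leakage can grow under curation.

The square root in our removal bound is related to the inequality of Barnum and Knill (2002), by which posterior sampling succeeds with at least the square of the optimal decoding probability.

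## 2 Preliminaries

Let $\mathcal X=\{0,\dots,k-1\}$. A dataset $\mathcal V$ consists of $s\ge4$ records in $\mathcal X^n$, with duplicates counted separately. A *weighting* is a vector $a\in[0,\infty)^{\mathcal V}$ with at least two positive entries. It defines the training distribution $a/|a|$, where $|a|=\sum_va_v$. The original dataset corresponds to $a=\mathbf 1$, and a subset $S$ to $a=\mathbf 1_S$. We write $a^{-v}$ for $a$ with the entry $a_v$ set to zero.

**Discrete Diffusion Models.** At forward step $t$, each coordinate is kept with probability $\alpha_t$ and otherwise resampled uniformly. Let $\bar\alpha_t=\alpha_1\cdots\alpha_t$. Generation starts from uniform noise at time $T$ and runs backward to a release step $T_{\rm rl}$, updating coordinates independently given the current state. Put $p=\bar\alpha_{T_{\rm rl}}\in(0,1)$ and

$$K_v(x)=\prod_{i=1}^n\Big(p\,\mathbb 1[x^i=v^i]+\frac{1-p}{k}\Big),\qquad f_a=\sum_va_vK_v,\qquad P_a=\frac{f_a}{|a|}.$$

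Thus $P_a$ is the forward marginal at the release step. Let $\widehat P_a$ be the law of a generated sample. The mechanism $\mathcal M(a;m)$ releases $m$ independent samples from $\widehat P_a$.

**Per-instance Differential Privacy.**

**Definition 1** (pDP; Wang, 2019). Fix $\epsilon>0$ and $m$. Then $\delta(a,v)$ is the least $\delta$ such that
$$\Pr[\mathcal M(a;m)\in O]\le e^\epsilon\Pr[\mathcal M(a^{-v};m)\in O]+\delta$$
for all events $O$, and the same holds with $a$ and $a^{-v}$ exchanged.

As in the recalculation performed by Wei et al., privacy is evaluated on the curated dataset, with the other weights held fixed.

**Other Notations.** The *leakage* of a record is the squared Hellinger distance
$$h_v(a)=\sum_x\Big(\sqrt{P_a(x)}-\sqrt{P_{a^{-v}}(x)}\Big)^2 .$$
Its *score* is
$$L_v(a)=a_v^2\sum_x\frac{K_v(x)^2}{f_a(x)}.$$
We use $0/0=0$ and $\|P-Q\|_{\rm TV}=\max_A|P(A)-Q(A)|$. The letter $C$ denotes an absolute constant.

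## 3 Main Results

### 3.1 Optimal Privacy Guarantees of Data Curation

To pass from leakage to pDP we use Assumption 2 of Wei et al., at the release step only.

**Assumption 1** (Path gap). For every weighting considered, $\|\widehat P_a-P_a\|_{\rm TV}\le\tilde\gamma$.

A perfectly trained DDM with a fine enough schedule satisfies this for all weightings at once, with arbitrarily small $\tilde\gamma$ (Lemma D.1). Standard Hellinger estimates then show that $1/h_v(a)$ is, up to constants, the number of samples that can be released before $v$ is exposed.

**Lemma 1.** Under Assumption 1, with $\Delta=(1+e^\epsilon)m\tilde\gamma$,
$$1-e^{(\epsilon-mh_v(a))/2}-\Delta\ \le\ \delta(a,v)\ \le\ \frac{m\,h_v(a)}{1-e^{-\epsilon}}+\Delta .$$

**Theorem 1 (Guarantees for Removal and Reweighting).** Let $0<\eta\le1/4$ and $\lambda\ge1/s$. Suppose the mean leakage is at most $\lambda/s$, that is, $\sum_vh_v(\mathbf 1)\le\lambda$.

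(a) There is a subset $S$ with $|S|\ge(1-\eta)s$ such that
$$\max_vh_v(\mathbf 1_S)\le\frac Cs\Big(\frac\lambda\eta\Big)^{1/2}.$$

(b) There is a weighting $a\in(0,1]^{\mathcal V}$, equal to $1$ on all but at most $\eta s$ records, such that
$$\max_vh_v(a)\le\frac Cs\Big(\frac\lambda\eta\Big)^{1/\sqrt2}.$$

If we only assume $\sum_{v\notin B}h_v(\mathbf 1)\le\lambda$ for some set $B$ with $|B|\le\eta s$, then (a) holds with $|S|\ge(1-2\eta)s$.

**Tightness of the Exponents.** Our main result shows that neither exponent can be improved.

**Theorem 2 (Lower Bounds on Data Curation).** Consider either of two settings:

(a) $\theta=1/2$, and the allowed weightings are the indicators of subsets;

(b) $\theta=1/\sqrt2$, and all weightings are allowed.

For every $\xi>0$ and every sufficiently small $p$, there are constants $k$ and $\sigma>0$ with the following property. There are datasets of distinct records, with $s\to\infty$ and $n=O(\log s)$, whose mean leakage is at most $\lambda/s$, where $1/s\le\lambda=\Theta(s^{-\sigma})$, and on which **every** allowed weighting satisfies
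$$\max_vh_v(a)\ \ge\ \frac{\lambda^{\theta+\xi}}{s}.$$

**Corollary 1.** Suppose $\theta+2\xi<1$, fix $\epsilon>0$, and release $m=\lceil s\lambda^{-\theta-2\xi}\rceil$ samples from a perfectly trained DDM. On the datasets of Theorem 2, for a suitable schedule with polynomially many steps in $s$,
$$\frac1s\sum_v\delta(\mathbf 1,v)\to0,\qquad\text{but}\qquad\inf_{a\text{ allowed}}\ \max_v\delta(a,v)\to1 .$$

So almost every record is safe before curation, yet every allowed curation leaves some retained record completely exposed.

**Discussion on Theorems 1 and 2.** Suppose the mean leakage permits $s/\lambda$ samples. Removal then protects every remaining record for about $s/\sqrt\lambda$ samples. This is the geometric mean of $s/\lambda$ and the worst-case budget $s$. Reweighting raises the guarantee to about $s/\lambda^{0.707}$, because a record with reduced weight still partly hides others.

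The value $1/\sqrt2$ arises in two different ways. The upper bound uses the potential $\sum a_v^{-\kappa}$. Hölder's inequality gives the exponent $\kappa/2$, Jensen's inequality gives $1/\kappa$, and the two agree at $\kappa=\sqrt2$. The lower bound stacks layers of records, each hiding the next. One more layer changes the exponent by
$$\rho\mapsto\frac{\rho+1/2}{\rho+1},\qquad\text{which gives}\qquad1,\ \tfrac34,\ \tfrac57,\ \tfrac{17}{24},\ \dots\ \to\ \tfrac1{\sqrt2}.$$

### 3.2 Impact of the Forward Kernel and the Sensitivity Measure

**Influence of the Kernel.** The proof of Theorem 1 works for any probability distributions $K_v$ on a finite set. Theorem 2 depends on the kernel. Under *masking noise*, each coordinate is kept with probability $p$ and otherwise replaced by a special mask symbol.

**Proposition 1.** Under masking noise, if $\sum_vh_v(\mathbf 1)\le\lambda$ and $1/s\le\lambda\le1$, the bound in Theorem 1(a) improves to $C\lambda\log(e/\lambda)/(\eta s)$.

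**Pairwise Similarity.** A central quantity in the bound of Wei et al. is a record's total similarity to the other records. This is a weighted degree in an undirected graph, so the usual argument for graph cores (cf. Seidman, 1983) applies.

Suppose all but $\eta s$ records have degree at least $d>0$. Repeatedly delete a record whose current degree is below $d/4$. If $N$ records are deleted, their original degrees sum to at most $Nd/2$. Hence $(N-\eta s)d\le Nd/2$, and $N\le2\eta s$. Similarity therefore loses only a constant factor under pruning, and by itself it cannot reveal the polynomial loss in Theorem 2.

### 3.3 The Onion Effect on a Simple Dataset

Let $b$ be a large prime, and set $p=1/b$ and $k=b^4$. Index $n=b^2$ coordinates by the affine plane $\mathbb F_b^2$, and fix $0<\eta\le1/4$. The records are the indicator vectors of all points, and of all lines in $\lfloor\eta b\rfloor$ chosen directions. Lines make up at most an $\eta$ fraction of the records.

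**Proposition 2.** Every point record has leakage $O(1/(\eta s^2))$. Nevertheless, every subset with at least two records contains a record whose leakage in that subset is $\Omega(s^{-3/2})$.

The lines are exposed and must go. But a generated $1$ at a given coordinate could have come from any line through it, so the lines were hiding the points. With $B$ the set of lines, the last statement of Theorem 1 is therefore tight up to constants, for fixed $\eta$, even at $\lambda\asymp1/s$.

### 3.4 The Algorithm for Curating a Given Dataset

> **Algorithm 1: Greedy Curation**
>
> **Input:** a threshold $\Lambda>0$, a set $B$ (empty by default), and $\zeta=0$ (removal) or $\zeta=1/2$ (reweighting).
> 1. Set $a\leftarrow\mathbf 1_{\mathcal V\setminus B}$.
> 2. While some record has $L_v(a)>\Lambda$, choose one and set $a_v\leftarrow\zeta a_v$.
> 3. Output $a$.

Since $L_v(a)\le a_v$, each record is updated at most $\lceil\log_2(1/\Lambda)\rceil$ times when $\Lambda<1$. The scores depend only on the forward process, so no network is trained during curation. Appendix A gives the thresholds that attain Theorem 1.

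## 4 Conclusion

For DDMs with uniform noise, the Onion Effect limits every removal or reweighting scheme. The optimal exponent relating maximum to mean leakage is $1/2$ for removal and $1/\sqrt2$ for reweighting. Greedy procedures attain both, so halving the weights of exposed records gives a polynomially better worst-case guarantee than deleting them.

## 5 Limitations and Future Work

- Theorem 2 concerns early release. Its alphabet size $k$ is a very large constant, and $\sigma$ is small. We do not determine the exponents for binary data, or for each prescribed relation between $\lambda$ and $s$.
- We evaluate pDP with the curation held fixed. The upper bounds do not account for leakage through the choice of weights. The lower bounds do not cover mechanisms that rely on keeping a random choice of weights secret.
- Our analysis uses exact scores, and we report no experiments.

# Appendix

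## A Proof of Theorem 1

### A.1 Proof Sketch

Leakage is comparable to the normalized score. Every record changed by Algorithm 1 has a large score, either when it is removed or at termination. We bound a sum of these scores, one output $x$ at a time, in terms of the original scores. This limits the number of changed records.

### A.2 Main Proof

**Step 1: Relating Leakage and Scores.**

**Lemma A.1.** For every weighting $a$ and record $v$:

1. $h_v(a)\le8L_v(a)/|a|$.
2. $(a_v/|a|)^2\le L_v(a)/|a|\le4h_v(a)+(a_v/|a|)^2$.
3. Under uniform noise, if the records are distinct, then $L_v(a)/|a|\le5(n/p)^2h_v(a)$.

*Proof.* Write $P=P_a$, $Q=P_{a^{-v}}$, $\pi=a_v/|a|<1$ and $L=L_v(a)/|a|$. By Cauchy–Schwarz, $L=\pi^2\sum K_v^2/P\ge\pi^2$.

From $P=\pi K_v+(1-\pi)Q$ we get $P-Q=\frac{\pi}{1-\pi}(K_v-P)$, so
$$\sum_x\frac{(P-Q)^2}{P}=\frac{L-\pi^2}{(1-\pi)^2}.$$
Now $h_v(a)=\sum(P-Q)^2/(\sqrt P+\sqrt Q)^2$ and $P\le(\sqrt P+\sqrt Q)^2\le4P/(1-\pi)$. Therefore
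$$\frac{L-\pi^2}4\le h_v(a)\le\frac{L}{(1-\pi)^2}.$$
This proves item 2, and item 1 when $\pi\le1/2$. If $\pi>1/2$, then $h_v(a)\le2\le8L$.

For item 3, let $\phi(x)\in[0,1]$ be the fraction of coordinates where $x$ agrees with $v$. For every other record $u$, the mean of $\phi$ under $K_v$ exceeds its mean under $K_u$ by at least $p/n$. Hence
$$h_v(a)\ge\|P-Q\|_{\rm TV}^2=\pi^2\|K_v-Q\|_{\rm TV}^2\ge(\pi p/n)^2 .$$
Combine this with item 2. ∎

Put
$$f=f_{\mathbf 1},\qquad w_v(x)=\frac{K_v(x)}{f(x)},\qquad c(x)=\sum_{v\notin B}w_v(x)^2,\qquad y=\frac{5\lambda}\eta .$$
We ignore outputs with $f(x)=0$. Then $\sum_vw_v(x)=1$ and $\sum_xf(x)w_v(x)=1$. By Lemma A.1(2) and $\lambda\ge1/s$,
$$\sum_xfc=\sum_{v\notin B}L_v(\mathbf 1)\le4\lambda s+1\le y\eta s.\tag{1}$$
If $y\ge1$, no curation is needed, since $h_v(\mathbf 1)\le8/s$. So assume $y<1$.

For a set $R$ of records, let $H_R=\{x:\sum_{v\in R}w_v(x)>1/2\}$. Markov's inequality gives $\sum_{x\in H_R}f(x)\le2|R|$.

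**Step 2: Removal.** Run Algorithm 1 with $\zeta=0$ and $\Lambda=6\sqrt y$. Let $v_1,\dots,v_N$ be the records removed in the loop, and let $S_i$ be the set present just before $v_i$ is removed. Define
$$W_i(x)=\sum_{v\in S_i}w_v(x),\qquad F(x)=\sum_{i=1}^N\frac{w_{v_i}(x)^2}{W_i(x)}.$$
If $N\ge1$, then
$$N\Lambda<\sum_iL_{v_i}(\mathbf 1_{S_i})=\sum_xfF.\tag{2}$$

Suppose $N>\eta s$, and let $R=B\cup\{v_1,\dots,v_N\}$. Then $|R|\le2N$, and $\sum_xfc\le yN$ by (1).

Outside $H_R$, every $W_i$ is at least $1/2$, so $F\le2c$.

On $H_R$ we use the bound $F\le\tau+c/\tau$, valid for every $\tau>0$. Indeed, the terms with $W_i>\tau$ sum to at most $c/\tau$. The remaining indices form a final segment $i\ge i_0$, and their terms sum to at most $\sum_{i\ge i_0}w_{v_i}\le W_{i_0}\le\tau$.

Taking $\tau=\sqrt y/2$ gives
$$\sum_xfF\le2yN+4N\tau+yN/\tau\le6\sqrt y\,N,$$
which contradicts (2). So $N\le\eta s$. The final set has at least $s/2$ records, and Lemma A.1(1) bounds each leakage by $16\Lambda/s$. This proves (a), with or without the set $B$.

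**Step 3: An Inequality for Weighted Posteriors.** Let $\kappa=\sqrt2$ and $\theta=1/\sqrt2$, so that $\kappa=2\theta$ and $\kappa\theta=1$.

**Lemma A.2.** For every probability vector $w$ and all positive numbers $a_v$,
$$\frac{\sum_va_v^{2-\kappa}w_v^2}{\sum_va_vw_v}\le\Big(\sum_vw_v^2\Big)^{\theta}\Big(\sum_vw_va_v^{-\kappa}\Big)^{1-\theta}.$$

*Proof.* Let $\bar a=\sum_va_vw_v$, and define the probability vector $u_v=a_vw_v/\bar a$. Since $\kappa=2\theta$, the left side equals
$$\bar a^{\,1-\kappa}\sum_v(w_v^2)^\theta(u_v^2)^{1-\theta}.$$
By Hölder's inequality and $\sum u_v^2\le1$, the sum is at most $(\sum w_v^2)^\theta$. Since $\kappa\theta=1$, we have $\bar a^{1-\kappa}=(\bar a^{-\kappa})^{1-\theta}$. Finally, $\bar a^{-\kappa}\le\sum w_va_v^{-\kappa}$ by Jensen's inequality. ∎

**Step 4: Reweighting.** Run Algorithm 1 with $B=\emptyset$, $\zeta=1/2$ and $\Lambda=16y^\theta$. Let $a$ be the output and $R=\{v:a_v<1\}$.

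Halving $a_v$ divides $L_v$ by at most $4$, and lowering another weight cannot decrease $L_v$. So $L_v(a)>4y^\theta$ for all $v\in R$.

Suppose $|R|>\eta s$, and put $\Phi=\sum_{v\in R}a_v^{-\kappa}\ge|R|$. By (1), $\sum_xfc\le y\Phi$. Moreover,
$$4y^\theta\Phi<\sum_{v\in R}a_v^{-\kappa}L_v(a)=\sum_xf\widetilde F,\qquad\text{where }\ \widetilde F=\frac{\sum_{v\in R}a_v^{2-\kappa}w_v^2}{\sum_va_vw_v}.\tag{3}$$

Outside $H_R$, the denominator is at least $1/2$, so $\widetilde F\le2c$.

On $H_R$ we have $\sum_vw_va_v^{-\kappa}\le2\sum_{v\in R}w_va_v^{-\kappa}$. Lemma A.2, followed by Hölder's inequality over $x$, gives
$$\sum_{x\in H_R}f\widetilde F\le\Big(\sum_xfc\Big)^\theta\Big(2\sum_{v\in R}a_v^{-\kappa}\sum_xfw_v\Big)^{1-\theta}\le2y^\theta\Phi .$$

Thus $\sum_xf\widetilde F\le(2y+2y^\theta)\Phi\le4y^\theta\Phi$, which contradicts (3). So $|R|\le\eta s$ and $|a|\ge s/2$. Lemma A.1(1) bounds each leakage by $16\Lambda/s$, proving (b). ∎

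## B Proof of Theorem 2

### B.1 Notations

We use $K_v$ for words of any length. For a word $v$ and a nonempty set $U$ of words, define
$$X(v,U)=\sum_x\frac{K_v(x)^2}{\sum_{u\in U}K_u(x)}=\mathbb E_{x\sim K_v}\frac{K_v(x)}{\sum_{u\in U}K_u(x)}.$$
Then $L_v(\mathbf 1)=X(v,\mathcal V)$. The quantity $X(v,U)$ decreases as $U$ grows, is at most $1$ if $v\in U$, and is multiplicative:
$$X((v,v'),U\times U')=X(v,U)\,X(v',U').$$
Set $b=\lceil1/p\rceil$, so that $1/b\le p\le2/b$.

### B.2 Proof Sketch

The dataset has layers of increasing size. Each record carries a sparse signature that rarely survives the noise, and tags that complete its identification. The preceding layer produces the same signatures much more often, and hides them. The tags let this covering layer be smaller than the layer it protects.

Under any weighting, we look at the first layer that keeps enough mass. The layers before it are too light to provide cover, and those after it almost never produce its signatures. Choosing the layer sizes and signature lengths gives the two exponents.

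### B.3 Main Proof

**Step 1: One Group of Coordinates.** Let $\mathcal E=\{e_1,\dots,e_M\}$ be the unit vectors in $\{0,1\}^M$. Let $\mathcal F$ be the set of binary words of length $M$ with exactly $b$ ones.

**Lemma B.1.** Fix $p$ with $b\ge8$, and let $M\to\infty$ with $M^2\le k\le M^{O(1)}$. For all large $M$,
$$X(\mathbf 0,\mathcal E)\le\frac3M,\qquad X(e_i,\mathcal E)\le\frac3b,\qquad|\mathcal F|\,X(e_i,\mathcal F)\le\frac{200M}{b^2}.$$

*Proof.* Let $\bar R=1+pk/(1-p)\le k$. For a binary word $u$,
$$\frac{K_u(x)}{K_{\mathbf 0}(x)}=\prod_{j:u^j=1}Y_j,\qquad Y_j=\begin{cases}\bar R&x^j=1,\\1/\bar R&x^j=0,\\1&\text{otherwise.}\end{cases}$$
Call $j$ *neutral* if $x^j\notin\{0,1\}$, and let $E$ count the neutral coordinates. For a binary input, coordinates are neutral independently with probability $(1-p)(1-2/k)$. By Hoeffding's inequality, $E\ge(1-3/b)M\ge M/2$ except with probability $e^{-\Omega(M)}$.

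In all three expectations, the ratio is always at most $\bar R^{b+1}=M^{O(1)}$. So the exceptional event contributes $e^{-\Omega(M)}$, even after multiplication by $|\mathcal F|\le M^b$. Now assume $E\ge(1-3/b)M$.

The first ratio is $1/\sum_jY_j\le2/M$, which gives the first bound.

The second ratio is at most $1$ when $x^i=1$, an event of probability at most $2/b+1/k$. Otherwise it is at most $2/M$. This gives the second bound.

For the third ratio, suppose first that $x^i=1$. Keeping only the words of $\mathcal F$ supported on $i$ and $b-1$ neutral coordinates bounds it by $1/\binom E{b-1}$. If $x^i\ne1$, then $Y_i\le1$, and keeping only the words supported on neutral coordinates bounds it by $1/\binom Eb$. Since $(1-3/b)^{-b}\le64$, for large $M$ we have
$$\binom Mb\Big/\binom Eb\le65,\qquad\binom Mb\Big/\binom E{b-1}\le\frac{65M}b .$$
Therefore $|\mathcal F|\,X(e_i,\mathcal F)\le(3/b)(65M/b)+66\le200M/b^2$. ∎

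**Step 2: The Layers.** Fix positive integers $J,r_0,\dots,r_J$ and integers $g_0>\dots>g_J=0$. Put $d_\ell=g_{\ell-1}-g_\ell$ and $D=1+r_0+\dots+r_J$.

**Lemma B.2.** For every sufficiently small $p$, there are constants $k,n_0$ and $s_0>1$ such that the following holds for every integer $\nu\ge1$, with $Z=b^\nu$. There are disjoint sets $\mathcal V_0,\dots,\mathcal V_J\subseteq\mathcal X^{\nu n_0}$, and an event $A_v$ for each of their elements, such that:

- **(P1)** $|\mathcal V_\ell|=Z^{-g_\ell}s_0^\nu$.
- **(P2)** $X(v,\mathcal V_0)\le Z^{1-r_0}$ for $v\in\mathcal V_0$, and $X(v,\mathcal V_{\ell-1})\le Z^{1+d_\ell-2r_\ell}$ for $v\in\mathcal V_\ell$ with $\ell\ge1$.
- **(P3)** The events $A_v$, $v\in\mathcal V_\ell$, are disjoint, and $K_v(A_v)\ge Z^{-r_\ell-J-2}$.
- **(P4)** Their union $A^\ell$ satisfies $K_u(A^\ell)\le Z^{1-r_\ell}$ for $u\in\mathcal V_\ell$, and $K_u(A^\ell)\le Z^{-D}$ for $u\in\mathcal V_j$ with $j>\ell$.

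*Proof.* It suffices to treat $\nu=1$. Taking the $\nu$-th Cartesian power of each layer, with product events, raises every bound to the power $\nu$.

Take $p$ so small that $b\ge2\cdot600^{\max_jr_j}$. Let $G$ be a large perfect $(r_0\cdots r_J)$-th power, and set
$$M_j=G^{1/r_j},\qquad k=G^2\prod_{j=1}^Jb^{d_j}\binom{M_j}b^{r_j}.$$
As $G\to\infty$ we have $M_j^2\le k\le M_j^{O(1)}$. So we may fix $G$ such that, for every $j$, the bounds of Lemma B.1 hold with $M=M_j$, and $M_j\ge\max(b^D,2r_j)$. Write $\mathcal E_j,\mathcal F_j$ for the corresponding sets.

A record has blocks $0,\dots,J$. Block $j$ consists of $r_j$ groups of $M_j$ coordinates, followed by one *tag* coordinate. We use three sets of words in this block.

- The *blank* words $\mathcal B_j=\{\mathbf 0\}^{r_j}\times\mathcal X$. There are $k$ of them.
- The *sparse* words $\mathcal S_j=\mathcal E_j^{r_j}\times\mathcal X$. There are $Gk$ of them.
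- For $j\ge1$, the *cover* words $\mathcal C_j$. These are $kb^{-d_j}$ words with distinct tags, among which every element of $\mathcal F_j^{r_j}$ occurs equally often as the non-tag part. They exist because $b^{d_j}|\mathcal F_j|^{r_j}$ divides $k$.

Define
$$\mathcal V_\ell=\mathcal B_0\times\dots\times\mathcal B_{\ell-1}\times\mathcal S_\ell\times\mathcal C_{\ell+1}\times\dots\times\mathcal C_J .$$
The first non-blank block identifies the layer, so the layers are disjoint. Counting gives (P1) with $s_0=Gk^{J+1}$.

*Proof of (P2).* For $v\in\mathcal V_0$, multiplicativity and Lemma B.1 give $X(v,\mathcal V_0)\le(3/b)^{r_0}\le b^{1-r_0}$.

For $v\in\mathcal V_\ell$ with $\ell\ge1$, factor $X(v,\mathcal V_{\ell-1})$ over the blocks. Outside blocks $\ell-1$ and $\ell$, the two layers use the same sets, so each factor is at most $1$.

In block $\ell-1$ we compare a blank word with $\mathcal S_{\ell-1}$. This factor is at most $(3/M_{\ell-1})^{r_{\ell-1}}=3^{r_{\ell-1}}/G$.

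In block $\ell$ we compare a sparse word with $\mathcal C_\ell$. Every tag produces every output symbol $\tau$ with probability at least $1/(2k)$, so
$$\sum_{u\in\mathcal C_\ell}K_u(x,\tau)\ge\frac{b^{-d_\ell}}{2|\mathcal F_\ell|^{r_\ell}}\sum_{u'\in\mathcal F_\ell^{r_\ell}}K_{u'}(x).$$
The squared tag probabilities sum to at most $1$. Hence this factor is at most
$$2b^{d_\ell}\big(200M_\ell/b^2\big)^{r_\ell}=2\cdot200^{r_\ell}\,G\,b^{d_\ell-2r_\ell}.$$
In the product, $G$ cancels, and the remaining constant is at most $b$.

*Proof of (P3).* For $v\in\mathcal V_\ell$, let $A_v$ be the event that

- all $J+1$ output tags equal those of $v$, and
- in the groups of block $\ell$, the output has a $1$ exactly where $v$ has a $1$.

Tags determine blank and cover words. Together with the positions of the ones, they also determine the sparse word. So these events are disjoint within a layer. A zero becomes a one with probability at most $1/k$, so
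$$K_v(A_v)\ge p^{J+1+r_\ell}(1-r_\ell M_\ell/k)\ge b^{-r_\ell-J-2}.$$

*Proof of (P4).* An output in $A^\ell$ has a $1$ in every group of block $\ell$. For $u\in\mathcal V_\ell$, this has probability at most $(p+M_\ell/k)^{r_\ell}\le(3/b)^{r_\ell}\le b^{1-r_\ell}$. A record in a later layer is blank in block $\ell$, so for it the probability is at most $M_\ell/k\le b^{-D}$. ∎

From now on, $\mathcal V=\bigcup_\ell\mathcal V_\ell$, and $\nu$ is large enough that $Z\ge J+2$. Then
$$s=\Theta(s_0^\nu),\qquad n=\nu n_0=O(\log s),\qquad|\mathcal V_\ell|\le sZ^{-g_\ell}.$$

**Step 3: The Mean Leakage.** Define
$$\Gamma=\min\Big\{r_0+g_0,\ \min_{1\le\ell\le J}\big(2r_\ell+2g_\ell-g_{\ell-1}\big)\Big\},\qquad\lambda=8(J+1)Z^{1-\Gamma}.$$
By Lemma A.1(1) and (P2),
$$\sum_vh_v(\mathbf 1)\le\frac8s\sum_vL_v(\mathbf 1)\le\lambda .$$
Lemma A.1(2) gives $L_v(\mathbf 1)\ge1/s$, so the same display shows $\lambda\ge1/s$. If $\Gamma>1$, then $\lambda=\Theta(s^{-\sigma})$ for a constant $\sigma>0$.

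**Step 4: Every Weighting Exposes a Layer.** Write $\omega_\ell=\sum_{v\in\mathcal V_\ell}a_v$ and $\mu_\ell=1+r_{\ell+1}+\dots+r_J$.

**Lemma B.3.** For every weighting $a$, some layer $\ell$ satisfies
$$\omega_\ell>|a|Z^{-\mu_\ell}\qquad\text{and}\qquad\sum_{v\in\mathcal V_\ell}L_v(a)\ge\omega_\ell Z^{-r_\ell-2J-6}.$$

*Proof.* Since $\sum_\ell Z^{-\mu_\ell}\le(J+1)/Z<1$, the first inequality holds for some $\ell$. Take the smallest such $\ell$.

For $j<\ell$ we have $\mu_j\ge\mu_\ell+r_\ell$, so $\omega_j\le|a|Z^{-\mu_j}\le\omega_\ell Z^{-r_\ell}$. Also $D\ge\mu_\ell+r_\ell$, so $|a|Z^{-D}\le\omega_\ell Z^{-r_\ell}$. By (P4),
$$f_a(A^\ell)\le\sum_{j<\ell}\omega_j+\omega_\ell Z^{1-r_\ell}+|a|Z^{-D}\le(J+Z+1)\,\omega_\ell Z^{-r_\ell}\le\omega_\ell Z^{2-r_\ell}.$$
Apply Cauchy–Schwarz over the pairs $(v,x)$ with $v\in\mathcal V_\ell$ and $x\in A_v$. Using (P3),
$$\big(\omega_\ell Z^{-r_\ell-J-2}\big)^2\le\Big(\sum_{v\in\mathcal V_\ell}a_vK_v(A_v)\Big)^2\le f_a(A^\ell)\sum_{v\in\mathcal V_\ell}L_v(a).$$
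The two displays give the claim. ∎

**Step 5: Choosing the Parameters.** Let $d$ be a positive integer.

*Removal.* Take $r_\ell=r=2^Jd$ and $g_\ell=(2^{J-\ell}-1)d$. Every term in the definition of $\Gamma$ equals $2r-d$.

For $a=\mathbf 1_S$, the sum in Lemma B.3 has exactly $\omega_\ell$ nonzero terms, and $|a|\le s$. So some record satisfies
$$L_v(a)/|a|\ge Z^{-\Psi}/s\tag{4}$$
with $\Psi=r+2J+6$. As $d\to\infty$, we have $\Psi/(\Gamma-1)\to1/(2-2^{-J})$. This tends to $1/2$ as $J\to\infty$.

*Reweighting.* Define
$$z_0=r_0=2^Jd,\qquad z_{\ell+1}=z_\ell+r_\ell,\qquad r_{\ell+1}=r_\ell+z_\ell/2,\qquad g_\ell=z_J-z_\ell .$$
Both $z_\ell$ and $r_\ell$ are multiples of $2^{J-\ell}$, so all parameters are integers. We have $r_0+g_0=z_J$. Also $2r_\ell=2z_\ell-z_{\ell-1}$, which gives $2r_\ell+2g_\ell-g_{\ell-1}=z_J$. Hence $\Gamma=z_J$.

Since $g_\ell=r_\ell+\dots+r_{J-1}$, we have $\mu_\ell+r_\ell=1+g_\ell+r_J$. For any weighting, Lemma B.3 therefore gives a layer with
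$$\sum_{v\in\mathcal V_\ell}L_v(a)/|a|\ge Z^{-g_\ell-r_J-2J-7}.$$
This layer has at most $sZ^{-g_\ell}$ records, so one of them satisfies (4) with $\Psi=r_J+2J+7$.

As $d\to\infty$, we have $\Psi/(\Gamma-1)\to\rho_J$, where $\rho_\ell=r_\ell/z_\ell$. These ratios satisfy
$$\rho_0=1,\qquad\rho_{\ell+1}=\frac{\rho_\ell+1/2}{\rho_\ell+1}.$$
The map has derivative in $(0,1/2]$ on $[0,\infty)$ and fixes $1/\sqrt2$. So $\rho_J\to1/\sqrt2$.

*Conclusion.* In either setting, choose $J$ and then $d$ so that $\Gamma>1$ and $\Psi/(\Gamma-1)<\theta+\xi$. By (4) and Lemma A.1(3), every allowed weighting has a record with
$$h_v(a)\ge\frac{p^2}{5n^2}\cdot\frac{Z^{-\Psi}}s .$$
Since $n=O(\log Z)$, this is at least $\lambda^{\theta+\xi}/s$ for all large $\nu$. ∎

## C Details on Masking Noise and the Example

**Proof of Proposition 1.** Use the notation of Appendix A with $B=\emptyset$. Let $n_x$ be the number of records that agree with $x$ on its unmasked coordinates. These records all have $w_v(x)=1/n_x$, and the others have $w_v(x)=0$. Thus $c(x)=1/n_x$, and for any removal order,
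$$F(x)\le\frac1{n_x}\sum_{j=1}^{n_x}\frac1j\le c(x)\log\frac e{c(x)}.$$
The function $u\log(e/u)$ is increasing and concave on $(0,1]$. By (1), the mean of $c$ under the distribution $f/s$ is at most $\min(1,5\lambda)$. Jensen's inequality gives $\sum_xfF\le5s\lambda\log(e/\lambda)$.

By (2), the threshold $\Lambda=5\lambda\log(e/\lambda)/\eta$ removes at most $\eta s$ records. Lemma A.1(1) finishes the proof. ∎

**Proof of Proposition 2.** Note that $b^2\le s\le2b^2$.

*Upper bound.* Uniform noise is obtained from masking noise by replacing masks with uniform symbols. Hellinger distance cannot increase under this operation. So it suffices to bound the leakage of a point $e_i$ under masking noise, where $L_{e_i}(\mathbf 1)=\mathbb E[1/n_x]$.

If coordinate $i$ is unmasked, a line through $i$ is consistent with $x$ whenever its other points are masked. For the $\lfloor\eta b\rfloor$ chosen lines through $i$, these events are independent, each with probability $(1-1/b)^{b-1}\ge1/e$.

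If coordinate $i$ is masked, each other point record is consistent independently with probability $1-p\ge1/2$.

Using $\mathbb E[1/(1+\mathrm{Bin}(N,q))]\le1/((N+1)q)$, we get
$$L_{e_i}(\mathbf 1)\le\frac1b\cdot\frac e{\eta b}+\frac2{b^2}.$$
Lemma A.1(1) gives leakage $O(1/(\eta s^2))$.

*Lower bound.* Return to uniform noise. For $v\in S$, let $P$ and $Q$ be the forward marginals for $S$ and $S\setminus\{v\}$. For every event $A$, we have $h_v(\mathbf 1_S)\ge(\sqrt{P(A)}-\sqrt{Q(A)})^2$.

Suppose $S$ contains a line $v$. Let $A$ be the event that the output has at least two ones on that line. Then $K_v(A)\ge\Pr[\mathrm{Bin}(b,1/b)\ge2]\ge1/4$ for large $b$, so $P(A)\ge1/(8b^2)$. Every other record meets the line in at most one point, so $Q(A)\le b/k=b^{-3}$. The leakage is $\Omega(b^{-2})$.

Otherwise $S$ contains only points. Take $v=e_i\in S$ and $A=\{x^i=1\}$. Then $P(A)\ge p/s\ge1/(2b^3)$ and $Q(A)\le1/k=b^{-4}$. The leakage is $\Omega(b^{-3})=\Omega(s^{-3/2})$. ∎

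## D Additional Lemmas and Proofs

**Proof of Lemma 1.** Replacing the generated laws by the forward marginals changes each event probability by at most $m\tilde\gamma$. This changes $\delta$ by at most $\Delta$, so we may take $\tilde\gamma=0$.

Let $h=h_v(a)$, and let $P,Q$ be the two laws of the $m$ samples, in either order. Then $\delta(a,v)$ is the larger of the two values of $\sum(P-e^\epsilon Q)_+$. Also $\sum\sqrt{PQ}=(1-h/2)^m$, so $\sum(\sqrt P-\sqrt Q)^2\le mh$.

The upper bound follows from the pointwise identity
$$(\sqrt P-\sqrt Q)^2-(1-e^{-\epsilon})(P-e^\epsilon Q)=\big(e^{-\epsilon/2}\sqrt P-e^{\epsilon/2}\sqrt Q\big)^2\ge0 .$$
The lower bound follows from
$$1-\sum(P-e^\epsilon Q)_+=\sum\min(P,e^\epsilon Q)\le e^{\epsilon/2}(1-h/2)^m\le e^{(\epsilon-mh)/2}.\qquad∎$$

A DDM is *perfectly trained* if its denoiser returns the exact posterior of each clean coordinate. Its reverse kernel is then the product of the coordinate marginals of the exact reverse kernel. The next estimate is an elementary discretization bound in the spirit of Campbell et al. (2022).

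**Lemma D.1.** Let $T'=T-T_{\rm rl}$, and let $\alpha_t=1-\beta$ for $T_{\rm rl}<t\le T$. For every weighting $a$, a perfectly trained DDM satisfies
$$\|\widehat P_a-P_a\|_{\rm TV}\le ne^{-\beta T'}+\frac{3n^2\beta^2T'}{(1-p)^2}.$$

*Proof.* Fix $t>T_{\rm rl}$ and put $\beta'=\beta/(1-p)$. Given the clean record and the state at time $t$, the coordinates at time $t-1$ are independent. By Bayes' rule, each was resampled at step $t$ with probability at most $(\beta/k)/((1-\bar\alpha_t)/k)\le\beta'$.

So under the exact reverse kernel, any two given coordinates both change with probability at most $\beta'^2$. The same holds under the product of its marginals. For each of the two kernels:

- moves that change at least two coordinates have total probability at most $n^2\beta'^2/2$;
- a given one-coordinate move has probability equal to the common marginal probability of that change minus a nonnegative correction, and these corrections sum to at most $n^2\beta'^2$.

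The kernels are therefore within $3n^2\beta'^2$ in total variation. The uniform initial law is within $n\bar\alpha_T\le ne^{-\beta T'}$ of the forward marginal at time $T$. Couple the two chains and add the errors. ∎

**Proof of Corollary 1.** Since $\lambda\ge1/s$, we have $m\le s^2+1$. Apply Lemma D.1 with $T'=s^9$ and $\beta=s^{-6}$. Then $\tilde\gamma=O(n^2s^{-3})$ for all weightings, so $\Delta\to0$.

By Lemma 1, the mean of $\delta(\mathbf 1,v)$ is at most $O(\lambda^{1-\theta-2\xi})+\Delta$, which tends to $0$. By Theorem 2, every allowed weighting has a record with $mh_v(a)\ge\lambda^{-\xi}$. For that record,
$$\delta(a,v)\ge1-e^{(\epsilon-\lambda^{-\xi})/2}-\Delta,$$
which tends to $1$ uniformly in $a$. ∎
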